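# The Largest High-SNR Gain of Data Sharing Between Unsynchronized Base Stations: Θ(log K) in Throughput and Θ(log² K) in Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint multicell transmission normally relies on both shared data and synchronized oscillators. We determine how much the shared data can be worth on its own. The downlink has $K$ single-antenna terminals and constant, known channels. The base station phases have a finite differential entropy rate and are known only to the terminals, with no feedback. Arbitrary codes are allowed, both with and without data sharing. We prove that the largest high-SNR gain of data sharing, over all networks, is a factor $\Theta(\log K)$ for the sum rate and $\Theta(\log^2K)$ for the weighted sum rate and the max-min rate. The upper bounds hold even against coordinated beamforming with single-user detection. The lower bounds come from explicit single-antenna networks. The same laws hold under i.i.d. Rayleigh fading unknown to the transmitters, which answers a question of El Gamal.

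## I. INTRODUCTION

Base stations can cooperate by coordinating their interference, or by also sharing data and transmitting jointly [2]. Björnson, Bengtsson, and Ottersten [1] compared these options on measured channels and found that, for their distributed strategy, data sharing added little to coordination. They also argued that incoherent interference reception, where base stations cannot cancel each other's interference, may be the reasonable model in practice. These findings concern linear beamforming. Could better codes make data sharing valuable without phase synchronization?

Xu, Guo, and Honig [3] found modest gains from superposition coding in two unsynchronized cells and left the fundamental limits open. The same issue arises when transmitters know only the network topology [4], [5]. El Gamal [6] asked whether there is any topology in which cooperation then increases the degrees of freedom (DoF), relative to freely assigning messages to single transmitters. A gain of $3/2$ is known for two users whose topology alternates in time [7].

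On the converse side, Davoodi and Jafar [8] proved that the DoF collapse when the channel coefficients have bounded densities. In that setting, Chan, Wang, and Jafar [9] showed that the extremal sum-rate gain of cooperation over treating interference as noise is $\Theta(\log K)$ in a certain regime of link strengths; see [10] for cellular networks. This comparison does not separate data sharing from better coding without sharing. Its assumptions also exclude pure phase errors and perfectly known antenna arrays.

Herein, we compare the best codes with and without data sharing. The main contributions are:

- We derive an outer bound for arbitrary unsynchronized multiantenna networks. It is expressed through the interference-constrained beamforming problems used in [1].
- We show that coordinated beamforming is, at high SNR, within $O(\log K)$ of the cooperative sum capacity and within $O(\log^2K)$ for all weights.
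- We give a line network with sum DoF $2$ without data sharing and $\Theta(\log K)$ with it. Each symbol is shared by only two base stations.
- We give networks where data sharing raises the max-min rate by a factor $\Omega(\log^2K)$. Both upper bounds thus have the right order.

*Notation:* $\log$ has base two, $\log^+x=\max(0,\log x)$, $[K]=\{1,\dots,K\}$, and $\mathcal H_K=\sum_{i=1}^K1/i$. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$. The smallest power of two that is at least $\max(1,x)$ is denoted $\langle x\rangle$.

## II. SYSTEM MODEL

There are $M$ base stations and $K$ single-antenna terminals. Base station $\mathrm{BS}_j$ has $N_j$ antennas, and terminal $\mathrm{MS}_k$ receives

$$y_k(t)=\sum_{j=1}^M g_j(t)\,\mathbf h_{jk}^H\mathbf x_j(t)+z_k(t),\qquad t\in[n],\tag{1}$$

with white noise $z_k(t)\sim\mathcal{CN}(0,1)$. The channels $\mathbf h_{jk}\in\mathbb C^{N_j}$ are constant, known everywhere, and normalized so that $\|\mathbf h_{jk}\|\le1$. Every terminal has at least one nonzero channel. Each codeword satisfies $\sum_t\|\mathbf x_j(t)\|^2\le nP$, where $P\ge4$.

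The process $\mathbf g(t)=(g_j(t))_j$ is stationary, ergodic, and independent of messages and noise. The terminals know it, the base stations do not, and there is no feedback. We assume that, for some constant $\kappa$ and all $n$,

$$D\big(\mathrm{law}(\mathbf g(1),\dots,\mathbf g(n))\,\|\,\nu_0^n\big)\le\kappa n,\tag{2}$$

where the reference law $\nu_0$ is one of the following.

- **Case A (phase errors).** The entries are independent and uniform on the unit circle. Then (2) says that the phases have a finite differential entropy rate. Independent Wiener phase drifts qualify, as does arbitrarily small i.i.d. jitter with a bounded density. We set $\eta=2$.
- **Case B (unknown fading).** The entries are independent $\mathcal{CN}(0,1)$. We set $\eta=1$.

By the Donsker–Varadhan inequality, (2) bounds $\mathbb E|g_j|^2$ and $\mathbb E\log^+(1/|g_j|)$. A terminal's error probability depends only on its own marginal channel. Hence $g_j$ may be replaced by link gains $g_{jk}$ with the same law for each $k$. With channels in $\{0,1\}$, Case B therefore includes transmitters that know only the topology.

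### A. Problem Formulations

The terminals want independent uniform messages $W_1,\dots,W_K$, with vanishing average error probability. We compare three classes of strategies.

- *Joint transmission (JT).* All base stations know all messages, and any code is allowed.
- *No sharing (NS).* Each $W_k$ is split freely into independent parts $W_{jk}$, and $\mathrm{BS}_j$ knows only $(W_{jk})_k$. Any code is allowed.
- *Coordinated beamforming (CB).* $\mathrm{MS}_k$ is served by one base station $j(k)$ with one beam $\mathbf v_k$, where $\sum_{k:j(k)=j}\|\mathbf v_k\|^2\le P$. Its rate is

$$\log\Big(1+\frac{|\mathbf h_{j(k)k}^H\mathbf v_k|^2}{1+\sum_{l\ne k}|\mathbf h_{j(l)k}^H\mathbf v_l|^2}\Big).\tag{3}$$

For nonzero weights $\boldsymbol\mu\ge\mathbf 0$, let $C_{\rm JT}(\boldsymbol\mu)$, $C_{\rm NS}(\boldsymbol\mu)$, and $R_{\rm CB}(\boldsymbol\mu)$ be the optimal values of $\sum_k\mu_kR_k$. Let $\bar C_{\rm JT}$, $\bar C_{\rm NS}$, and $\bar R_{\rm CB}$ be the optimal values of $\min_kR_k$, with time sharing. By the minimax theorem, $\bar R_{\rm CB}$ is the minimum of $R_{\rm CB}(\boldsymbol\mu)$ over weights that sum to one. Gaussian codes without sharing achieve (3) exactly in Case A, and within $O(1)$ in Case B by Jensen's inequality.

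Define $G_{\rm sum}(K)$ as the supremum of $\limsup_{P\to\infty}C_{\rm JT}(\mathbf 1)/C_{\rm NS}(\mathbf 1)$ over all networks with $K$ terminals. Define $G_{\rm wsr}(K)$ by also taking the supremum over weights, and $G_{\min}(K)$ by using $\bar C_{\rm JT}/\bar C_{\rm NS}$.

**Theorem 1.** In each of Cases A and B,

$$\big(\tfrac12-o(1)\big)\log K\le G_{\rm sum}(K)\le\eta\mathcal H_K,$$

$$\Omega(\log^2K)\le G_{\min}(K)\le\eta\mathcal H_K^2,$$

$$\Omega(\log^2K)\le G_{\rm wsr}(K)\le\eta\mathcal H_K(1+\ln K).$$

The upper bounds are proved in Sections III and IV, and the lower bounds in Sections V and VI.

## III. AN OUTER BOUND FROM INTERFERENCE CONSTRAINTS

For $\boldsymbol\lambda\in[1,\infty)^K$ and $k\notin\mathcal S$, define

$$\varphi_k(\boldsymbol\lambda,\mathcal S)=\max_j\ \max\big\{|\mathbf h_{jk}^H\mathbf v|:\ \|\mathbf v\|^2\le P,\ |\mathbf h_{jl}^H\mathbf v|\le\lambda_l\ \ \forall l\in\mathcal S\big\}.\tag{4}$$

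This is a single-base-station version of problem (5) in [1]. We will show that it limits every code. In this section, implied constants depend only on $K$, $M$, and $\kappa$. By adding base stations with zero channels, we may assume $M\ge4$.

As in the aligned images method [8], we need the probability that two codewords look alike at a terminal. A phase has only one real dimension of randomness, so in Case A we add a virtual receive antenna. Let $u_1,\dots,u_M$ be independent and uniform on closed discs around the $M$th roots of unity. The discs are so small that no line meets three of them.

In Case A, the state is $\gamma=(\mathbf g,\mathbf u)$, with $\mathbf u$ drawn afresh at each time, and the matrix $\mathbf A(\gamma)$ has rows $(g_j)_j$ and $(u_jg_j)_j$. In Case B, $\gamma=\mathbf g$ and $\mathbf A(\gamma)$ has only the first row. Thus $\mathbf A$ has $\eta$ rows. Let $\nu$ be the law of $\gamma$ when $\mathbf g\sim\nu_0$.

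**Lemma 1.** For $\boldsymbol\Delta\in\mathbb C^M$ and $\lambda=\langle\|\boldsymbol\Delta\|_\infty\rangle$,

$$\nu\{\gamma:\|\mathbf A(\gamma)\boldsymbol\Delta\|_\infty\le\sqrt2\}=O\big((1+\log\lambda)\lambda^{-2\eta}\big).$$

*Proof:* Assume $\lambda\ge2$ and $|\Delta_1|\ge|\Delta_2|\ge\cdots$, so that $|\Delta_1|>\lambda/2$. In Case B, the event confines $g_1$, given the other gains, to a disc of radius $O(1/\lambda)$. This proves the claim.

In Case A, put $\zeta_j=g_j\Delta_j$, $\rho=\max(1,|\Delta_4|)$, and $J=\langle\max_{i,j}|\mathrm{Im}(\zeta_i\bar\zeta_j)|\rangle$. On the event, $\sum_j\zeta_j$ and $\sum_ju_j\zeta_j$ are both $O(1)$, so

$$(u_1-u_3)\zeta_1+(u_2-u_3)\zeta_2=O(\rho).$$

Multiply by the conjugate of $(u_2-u_3)\zeta_1$ and take imaginary parts. The triangle $u_1u_2u_3$ has area bounded away from zero, so $\lambda^2=O(J+\rho\lambda)$. Hence

$$\lambda^2=O(\max(J,\rho^2)).\tag{5}$$

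Fix a value of $J$ satisfying (5) and a pair $p\ne q$ that attains the maximum defining $J$. There are $O(1+\log\lambda)$ choices. Take distinct $i,j\in\{1,2,3,4\}\setminus\{p,q\}$. The condition $|\mathrm{Im}(\zeta_i\bar\zeta_j)|\le J$ has probability $O(\min(1,J/\rho^2))$.

Now fix all phases except those of $g_p$ and $g_q$. If $J>1$, the map from these two phases to $\zeta_p+\zeta_q$ has Jacobian $|\mathrm{Im}(\zeta_p\bar\zeta_q)|>J/2$ on the set considered. It is at most two-to-one there, and its value must lie in a disc of radius $\sqrt2$. This has probability $O(1/J)$, which is also trivially true for $J=1$.

The admissible phases therefore have probability $O(1/\max(J,\rho^2))=O(\lambda^{-2})$. Given the phases and $u_2,\dots,u_M$, the second row confines $u_1$ to a disc of radius $O(1/\lambda)$. This gives another factor $O(\lambda^{-2})$. ∎

**Theorem 2.** For every rate vector achievable by JT, there is a random $\boldsymbol\lambda\in[1,\infty)^K$ such that every list of distinct terminals $k_1,\dots,k_s$ satisfies

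$$\sum_{i=1}^sR_{k_i}\le\eta\sum_{i=1}^s\mathbb E\log^+\frac{\varphi_{k_i}^2(\boldsymbol\lambda,\{k_1,\dots,k_{i-1}\})}{\lambda_{k_i}^2}+O(\log\log P).\tag{6}$$

*Proof:* Take a code so long that Fano's inequality gives $H(W_k\mid y_k^n,\mathbf g^n)\le n$ for all $k$. Write $W=(W_1,\dots,W_K)$ and $\mathbf a_k(w,t)=(\mathbf h_{jk}^H\mathbf x_j(w,t))_j$. For a state sequence $\Gamma=(\gamma(t))_t$, let $Y_k(w,\Gamma)$ be the sequence $\mathbf A(\gamma(t))\mathbf a_k(w,t)$, rounded entrywise to the nearest Gaussian integer.

*Step 1: Copies.* We use conditionally independent copies, as in [11]. For each $k$, draw an independent state sequence $\Gamma_k$ from the true state law. Then draw $W^{(k)}$ from the conditional law of $W$ given $(\Gamma_k,Y_k(W,\Gamma_k),W_k)$. These draws are independent across $k$ given $W$.

The pair $(W^{(k)},\Gamma_k)$ has the law of $(W,\Gamma_k)$, and the $k$th message in $W^{(k)}$ equals $W_k$. The difference $\boldsymbol\Delta_k(t)=\mathbf a_k(W,t)-\mathbf a_k(W^{(k)},t)$ satisfies

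$$\|\mathbf A(\gamma_k(t))\boldsymbol\Delta_k(t)\|_\infty\le\sqrt2.\tag{7}$$

Put $\lambda_k(t)=\langle\|\boldsymbol\Delta_k(t)\|_\infty\rangle$ and $b(t)=\langle\max_j\|\mathbf x_j(W,t)\|/\sqrt P\rangle$. Let $L$ collect all these numbers.

Below, $\mathbb E$ includes an average over $t$, and $\boldsymbol\lambda$ is $\boldsymbol\lambda(t)$ at a uniform time. The power constraint gives $\mathbb E\log\lambda_k=O(\log P)$ and $\mathbb E\log b=O(1)$. A nonnegative integer with mean $x$ has entropy at most $\log(e(1+x))$. By concavity, $H(L)=O(n\log\log P)$.

Fix $k\notin\mathcal S$. Abbreviate $W'=W^{(k)}$, $\Gamma=\Gamma_k$, $Y=Y_k(W,\Gamma)$, and $V=(W^{(l)})_{l\in\mathcal S}$. Since $V-W-W'$ is a Markov chain, and each of $W,W'$ is independent of $\Gamma$,

$$\begin{aligned}I(W;W'\mid V)&=I(W;W')-I(V;W')\\&=H(Y,W_k\mid\Gamma)-I(\Gamma;W,W')-I(V;W').\end{aligned}\tag{8}$$

The actual output under $\Gamma$ differs from the first row of $Y$ by the noise and a rounding error of squared modulus at most $1/2$. Hence $I(W;y_k^n\mid Y,\Gamma)\le n\log(3/2)$, and

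$$H(W_k\mid Y,\Gamma)\le2n.\tag{9}$$

*Step 2: The copies reveal the state.* By (2), $I(\Gamma;W,W')$ is at least the expected divergence of $\mathrm{law}(\Gamma\mid W,W')$ from $\nu^n$, minus $\kappa n$. This conditional law is supported on the product set (7). A law supported on a set of reference measure $p$ has divergence at least $\log(1/p)$. Lemma 1 and Jensen's inequality give

$$I(\Gamma;W,W')\ge2\eta n\,\mathbb E\log\lambda_k-O(n\log\log P).\tag{10}$$

*Step 3: Earlier copies locate the signal.* As a function of $(V,L)$, choose vectors $\hat{\mathbf x}_j(t)$ with

$$\|\hat{\mathbf x}_j(t)\|\le b(t)\sqrt P,\qquad|\mathbf h_{jl}^H(\hat{\mathbf x}_j(t)-\mathbf x_j(W^{(l)},t))|\le\lambda_l(t)\quad\forall l\in\mathcal S.$$

They exist because $\mathbf x_j(W,t)$ qualifies. The vector $(\mathbf x_j(W,t)-\hat{\mathbf x}_j(t))/(2b(t))$ is feasible in (4). Thus $(V,L)$ determines each entry of $\mathbf a_k(W',t)$ to within $\lambda_k+2b\varphi_k$, where $\varphi_k=\varphi_k(\boldsymbol\lambda(t),\mathcal S)$.

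Let $\tilde\Gamma$ be a fresh state sequence and $\tilde Y=Y_k(W',\tilde\Gamma)$. Given $(V,L,\tilde\Gamma)$, the number of possible values of $\tilde Y(t)$ is

$$O\Big(\big[(1+\|\mathbf A(\tilde\gamma(t))\|)\,b\max(\lambda_k,\varphi_k)\big]^{2\eta}\Big).$$

Since $\mathbb E\log(1+\|\mathbf A\|)=O(1)$,

$$\begin{aligned}H(Y\mid\Gamma)=H(\tilde Y\mid\tilde\Gamma)&\le I(V;W')+H(L)+H(\tilde Y\mid V,L,\tilde\Gamma)\\&\le I(V;W')+2\eta n\,\mathbb E\log\max(\lambda_k,\varphi_k)+O(n\log\log P).\end{aligned}\tag{11}$$

*Step 4: Combination.* Inserting (9)–(11) into (8) yields

$$I(W;W'\mid V)\le\eta n\,\mathbb E\log^+(\varphi_k^2/\lambda_k^2)+O(n\log\log P).$$

Each $W^{(k)}$ determines $W_k$, so $n\sum_iR_{k_i}\le I(W;W^{(k_1)},\dots,W^{(k_s)})$. The chain rule gives (6). ∎

Every code thus induces interference limits $\boldsymbol\lambda$. Their law does not depend on the list of terminals, which lets us average over orderings.

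## IV. NEAR-OPTIMALITY OF COORDINATED BEAMFORMING

**Theorem 3.** With implied constants depending only on $K$, $M$, and $\kappa$,

- i) $C_{\rm JT}(\mathbf 1_{\mathcal S})\le\eta\mathcal H_KR_{\rm CB}(\mathbf 1_{\mathcal S})+O(\log\log P)$ for every nonempty $\mathcal S\subseteq[K]$;
- ii) $\bar C_{\rm JT}\le\eta\mathcal H_K^2\bar R_{\rm CB}+O(\log\log P)$.

For fixed channels and $P\to\infty$,

- iii) $C_{\rm JT}(\boldsymbol\mu)\le(\eta\mathcal H_K(1+\ln K)+o(1))R_{\rm CB}(\boldsymbol\mu)$ for all weights.

*Proof:* Fix $\boldsymbol\lambda$ and $\mathcal T\subseteq\mathcal S$. Serve each $k\in\mathcal T$ with the base station and beam attaining $\varphi_k=\varphi_k(\boldsymbol\lambda,\mathcal T\setminus\{k\})$, scaled by $1/\sqrt K$. The power constraints hold, and the interference at $\mathrm{MS}_k$ is at most $\lambda_k^2$. Its SINR is therefore at least $\varphi_k^2/(2K\lambda_k^2)$, so

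$$\sum_{k\in\mathcal T}\log^+(\varphi_k^2/\lambda_k^2)\le R_{\rm CB}(\mathbf 1_{\mathcal S})+K\log(2K).\tag{12}$$

Average (6) over all orderings of $\mathcal S$. Given the set $\mathcal T$ of the first $i$ terminals, the $i$th is uniform in $\mathcal T$. The average of the $i$th term is thus at most $1/i$ times the right side of (12). Summing over $i$ proves i).

Next, let $\mu_1\ge\dots\ge\mu_K$ sum to one, and put $s_i=R_1+\dots+R_i$. Since $\mu_iR_{\rm CB}(\mathbf 1_{[i]})\le R_{\rm CB}(\boldsymbol\mu)$, part i) gives

$$\mu_is_i\le B:=\eta\mathcal H_KR_{\rm CB}(\boldsymbol\mu)+O(\log\log P).$$

If all rates equal $R$, then $R=\sum_i\mu_iR\le\mathcal H_KB$. Minimizing over $\boldsymbol\mu$ proves ii).

For fixed channels, serving one terminal gives $R_{\rm CB}(\boldsymbol\mu)\ge\mu_1(\log P-O(1))$. After enlarging $B$ by a constant, we also have $\mu_i\log P\le B$. As $s_K\le K\log P+O(1)$,

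$$\sum_i\mu_iR_i\le B\int_0^{s_K}\frac{ds}{\max(\log P,s)}\le B(1+\ln K+o(1)).$$

Since $\mu_1\ge1/K$, the additive term in $B$ is $o(R_{\rm CB}(\boldsymbol\mu))$. This proves iii). ∎

The upper bounds of Theorem 1 follow. In fully connected networks with generic channels, the gain is much smaller.

**Corollary 1.** Suppose that every base station has $N\le K$ antennas and that any $N$ of its channel vectors are linearly independent. Then $\limsup_{P\to\infty}C_{\rm JT}(\boldsymbol\mu)/R_{\rm CB}(\boldsymbol\mu)\le\eta$ for all weights.

*Proof:* Apply (6) to the list $1,\dots,K$. We have $\varphi_k\le\sqrt P$. There is also a channel-dependent constant $\beta$ such that $\varphi_k\le\beta y$ whenever $N$ earlier terminals have $\lambda_l\le y$. Hence each $y$ lies in at most $N$ of the intervals $[\lambda_k,\varphi_k/\beta)$. Integrating with respect to $\log y$ gives $\sum_kR_k\le\eta N\log P+O(\log\log P)$.

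Each terminal has at most one DoF, so the weighted DoF is at most $\eta$ times the sum of the $N$ largest weights. Zero-forcing from one base station attains that sum. ∎

This is in line with the small gain observed in [1]. We next show that partial connectivity changes the conclusion.

## V. A LOGARITHMIC THROUGHPUT GAIN

From now on, base stations have one antenna and $h_{jk}\in\{0,1\}$. The *audience* of $\mathrm{BS}_j$ is $\mathcal C_j=\{k:h_{jk}=1\}$. DoF are rates divided by $\log P$ as $P\to\infty$. The following is the usual degradedness argument.

**Lemma 2.** Without sharing, base stations with nested audiences carry at most one DoF in total.

*Proof:* Let $\mathcal C_1\subseteq\dots\subseteq\mathcal C_r$. A part $W_{jk}$ with $k\notin\mathcal C_j$ has rate zero. Give an observer the gains, the messages of all other base stations, and $y=\sum_{j\le r}g_jx_j+z$.

Suppose that it has decoded the messages of $\mathrm{BS}_1,\dots,\mathrm{BS}_{i-1}$. Each $k\in\mathcal C_i$ hears all of $\mathrm{BS}_i,\dots,\mathrm{BS}_r$. By adding and subtracting known signals, the observer can turn $y$ into a statistical copy of $y_k$ and decode $W_{ik}$. By induction, it decodes the messages of all $r$ base stations. Their total rate is thus at most $\log P+O(1)$. ∎

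The *line network* has positions $1,\dots,n$, where $n$ no longer denotes the block length. For each $j\in[n]$, a left-facing base station is heard at positions $p\le j$, and a right-facing one at positions $p\ge j$.

Our schemes use a fixed frame of slots. In each decoding step, a terminal subtracts known symbols and is left with one symbol times some $g_j$, plus noise.

Such a scheme gives each terminal a DoF equal to its number of desired symbols per slot. To see this, fix $\delta>0$ and use QAM with $\Theta(P)$ points and spacing $3/\delta^2$. A frame is error-free if all its gains have modulus at least $\delta$ and all its noise samples have modulus at most $1/\delta$. By ergodicity, the long-run fraction of other frames tends to zero with $\delta$. An outer code corrects them at a vanishing DoF cost.

The next scheme uses all intervals whose length is a power of two, as in the sparse table for range queries [12]. Repeating a symbol from a second transmitter is the idea of the two-user scheme in [7].

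**Lemma 3.** For every $m\ge1$, the line network can deliver $m$ prescribed symbols to each position in $n+2^m$ slots. Each symbol is sent by two base stations.

*Proof:* Associate the symbols for position $a$ with the integer intervals $[a,a+2^i-1]$, $0\le i<m$. The symbol of $[a,b]$ is sent twice:

- in slot $a$, by the left-facing base station $\min(b,n)$;
- in slot $b-2^m$, by the right-facing base station $a$.

A base station with several symbols in a slot sends their sum. All slots lie between $1-2^m$ and $n$.

In slot $t$, left-facing signals reach only positions below $t+2^{m-1}$. Right-facing signals reach only positions above it. No position hears both kinds.

We show that position $p$ decodes the symbol of every interval $[a,b]\ni p$, by induction from the longest intervals down. Suppose that $a=b$ or that $p$ is in the right half of $[a,b]$. In slot $a$, it hears exactly the intervals that start at $a$ and contain $p$. These are $[a,b]$ and longer intervals, whose symbols it already knows.

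If $p$ is in the left half, it uses slot $b-2^m$. There it hears exactly the intervals that end at $b$ and contain $p$, and $[a,b]$ is again the shortest. ∎

**Theorem 4.** The line network with one terminal at each of $K\ge4$ positions has sum DoF $2$ without sharing. With sharing, it has sum DoF at least $\log K-\log\log K-2$.

*Proof:* Apply Lemma 2 to each direction to get the upper bound $2$. It is attained by serving the two end positions. With sharing, Lemma 3 gives $mK/(K+2^m)$. For $m=\lfloor\log K-\log\log K\rfloor$, this is at least $m-1$. ∎

This proves the lower bound on $G_{\rm sum}$. Under perfect synchronization the same network has $K$ DoF, since the left-facing channel matrix is triangular and invertible. Its sum DoF is therefore $2$ with coordination, $\Theta(\log K)$ with shared data, and $K$ with shared data and synchronization.

## VI. A SQUARED-LOGARITHMIC FAIRNESS GAIN

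To gain a second logarithm, we place a line network at each node of a tree and let every node interfere with its descendants. Without sharing, the depths of the tree compete for one resource. With sharing, all depths can operate at once if the terminals are told the symbols of their ancestors.

A second tier of base stations multicasts these symbols. It creates interference of its own, which a third tier resolves, and so on. This resembles the phases of [13], but needs no feedback. The tiers shrink geometrically, both in duration and in their usefulness without sharing.

**Theorem 5.** For every $m=2^T$ with $T\ge1$, there is a network with single antennas, channels in $\{0,1\}$, and $\log K\le7m+O(T^2)$, in which data sharing increases the max-min DoF by a factor of at least $m^2/24$. The same factor holds for a weighted sum of the DoF.

*Proof:* *The network.* Put $E=2T+4$. For each tier $\tau=0,\dots,T$, put $m_\tau=m/2^\tau$ and $n_\tau=2^{m_\tau}$. A terminal is a tuple

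$$(c,s,q_0,p_0,\dots,q_T,p_T),\qquad c\in[m],\quad s\in\{0,1\}^{5c},\quad q_\tau\in\{0,1\}^{E-\tau},\quad p_\tau\in[n_\tau].$$

We call $c$ its class. In tier $\tau$, its *address* is the concatenated string $sq_\tau$ and its *position* is $p_\tau$. Counting gives $\log K\le5m+1+E(T+1)+2m$.

A class-$c$ node of tier $\tau$ is a binary string $\alpha$ of length $5c+E-\tau$. It has the base stations of a line network with $n_\tau$ positions. Each of them is heard by exactly the following terminals:

- the class-$c$ terminals with tier-$\tau$ address $\alpha$, according to their positions $p_\tau$ as in the line network;
- all terminals of classes above $c$ whose tier-$\tau$ address begins with $\alpha$.

Give each class-$c$ terminal the weight $2^{-5c-E}$.

*Without sharing.* Fix a tier $\tau$, a direction, and a binary string $\omega$ of length $5m+E-\tau$. The base stations of this tier and direction whose nodes are prefixes of $\omega$ have nested audiences. By Lemma 2, they carry at most one DoF.

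Let $\mathrm{BS}_j$ have class $c(j)$ and carry $r_j$ DoF. Averaging over a uniform $\omega$ gives

$$\sum_j2^{-(5c(j)+E-\tau)}r_j\le1,$$

where the sum runs over the chosen tier and direction. $\mathrm{BS}_j$ reaches only terminals of weight at most $2^{-5c(j)-E}$. These base stations thus contribute at most $2^{-\tau}$ to the weighted DoF. Summing over tiers and directions, the terminal DoF $d_k$ satisfy

$$\sum_k\mu_kd_k\le4.\tag{13}$$

*With sharing.* A *$\tau$-context* is a value of $(q_{\tau'},p_{\tau'})_{\tau'>\tau}$. A *$\tau$-group* is the set of terminals with given $c,s,q_\tau,p_\tau$ and a given $\tau$-context. Thus $0$-groups are single terminals, and a $(\tau+1)$-group consists of all terminals with given $c$, $s$, and $\tau$-context.

A round of tier $\tau$ serves one $\tau$-context, and other terminals ignore it. All nodes of that tier run Lemma 3 simultaneously, with parameters $m_\tau$ and $n_\tau$, while the other tiers are silent. The round takes $2n_\tau$ slots, and each node sends $m_\tau n_\tau$ symbols.

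The round delivers $m_\tau$ prescribed symbols to every $\tau$-group in the context, under one condition. Each terminal must know the symbols sent by its ancestors, meaning the lower-class nodes that are prefixes of its address.

For $\tau<T$, tier $\tau+1$ supplies these symbols. The members of a $(\tau+1)$-group have tier-$\tau$ addresses $sq_\tau$ with a common $s$. Together they have at most

$$\sum_{i=1}^{c-1}\max(1,2^{E-\tau-5i})\le\frac{2^{E-\tau}}{31}+m\le\frac{2^{E-\tau}}8$$

ancestors, since $2^{E-\tau}\ge16m$.

Let tier $\tau$ run $L_\tau$ rounds per context, with $L_0=1$. Each $(\tau+1)$-group then needs at most $L_\tau2^{E-\tau-3}m_\tau n_\tau$ symbols, and it receives $m_\tau/2$ per round. It suffices to take

$$L_{\tau+1}=2^{E-\tau-2}n_\tau L_\tau,$$

padding with dummy symbols where necessary. The total length of the rounds of tier $\tau$ is

$$\sigma_\tau=2n_\tau L_\tau\prod_{\tau'>\tau}2^{E-\tau'}n_{\tau'},$$

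and substitution gives $\sigma_{\tau+1}=\sigma_\tau/2$.

The last tier is instead run one class at a time, so that no ancestor interferes. This takes $m\sigma_T=\sigma_0$ slots. The whole frame therefore has at most $3\sigma_0$ slots.

The terminals decode the tiers in the order $T,T-1,\dots,0$. Tier $0$ gives each terminal $m$ independent data symbols, so all terminals achieve DoF $m/(3\sigma_0)$.

The weights sum to $m\sigma_0/2$. The weighted DoF with sharing is thus at least $m^2/6$, against at most $4$ in (13). Also by (13), the max-min DoF without sharing is at most $8/(m\sigma_0)$. Both ratios are at least $m^2/24$. ∎

For any large $K$, take the largest such network with at most $K$ terminals, so that $m=\Omega(\log K)$. Fill up with isolated links of weight zero. This gives the remaining lower bounds and completes the proof of Theorem 1.

## VII. CONCLUSION

We compared arbitrary codes with and without data sharing, for base stations subject to unknown phases or fading that satisfy (2). The largest high-SNR gain is $\Theta(\log K)$ in throughput and $\Theta(\log^2K)$ in weighted or max-min rate. Coordinated beamforming is always within these factors of full cooperation. For generic channels with equal antenna numbers, it is within a factor of two.

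The orders are tight, but the leading constants are not determined. The networks attaining them are extremal examples rather than typical deployments. The upper bounds require fresh randomness in every channel use and no feedback. They do not cover phases that stay exactly constant over blocks or that are reported back to the base stations.
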